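# Certified size-biased representations of discrete random probability measures: prediction rules, programs and derandomization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of turning a sampler for a discrete random probability measure (RPM) into a size-biased representation of it. The representation must be *certified*: it has exactly the right law, and its weights come with error bounds that hold with probability 1. For discrete species sampling models whose prediction rule can be evaluated exactly, one algorithm reaches error $\varepsilon$ after an expected $O(\varepsilon^{-2}\log(2/\varepsilon))$ evaluations, with a constant that does not depend on the model. We then consider arbitrary sampling programs that reveal ties and whose running time has polynomially bounded moments of every order. All of them have certified representations, running in expected time polynomial in $1/\varepsilon$ and the input length, if and only if promise-BPP equals promise-ZPP. No complexity assumption is needed if the representation may read one fixed table of bits, and a random table works with high probability. The same results hold for directing measures of exchangeable sequences in $[0,1]$.

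---

A probabilistic programming system (PPS) can hold an infinite discrete RPM in finite memory only by creating its atoms on demand. Bloem-Reddy et al. [5] showed that doing so without waste requires the size-biased representation of the RPM. They also showed that a sampler can halt with probability 1 and still have infinite expected cost. Their generic inference algorithm leaves one task to the user, who must derive the size-biased representation of the prior. Such derivations have been carried out one family at a time (see Section 1.2). It is often much easier to write an urn scheme, which produces observations but never produces the weights. This raises the question of whether a PPS can construct the representation by itself, exactly and at polynomial expected cost.

This paper answers the question in three steps. First, we give a universal construction for species sampling models whose prediction probabilities can be evaluated. It applies to priors and to posteriors given a partition. Second, we treat programs with arbitrary hidden state, assuming that they reveal ties and that all moments of their running time are polynomially bounded. For this class the answer is equivalent to a standard derandomization conjecture, and it is positive outright given a suitable table of bits. Third, we deduce, under the same conditions, a polynomial-time counterpart on $[0,1]$ of the computable de Finetti theorem of Freer and Roy [9].

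## 1 Certified size-biased representations

Let $\mathbf P$ be a discrete RPM and let $X_1,X_2,\dots$ be i.i.d. from $\mathbf P$, given $\mathbf P$. Write $\widetilde P_l$ for the weight of the $l$th distinct value to appear, with $\widetilde P_l=0$ if there is none. The sequence $\widetilde P=(\widetilde P_l)_{l\ge1}$ is the size-biased permutation of the weights induced by $\mathbf X$ [24]. The *record* $D_n$ is the finite description of $X_1,\dots,X_n$ that a sampler provides. It always includes the partition of $[n]$ by ties, with blocks numbered in order of appearance. We consider two kinds of sampler.

**Sampling by a prediction rule.** In a discrete species sampling model, the weights sum to 1 and the atoms are i.i.d. from a non-atomic base measure, independently of the weights. Atoms can be attached afterwards, so $D_n$ is just the partition. Given a partition $D$ with $K$ blocks and positive probability, one *evaluation* of the prediction rule returns $p_1(D),\dots,p_{K+1}(D)$. These are the probabilities that the next observation joins each block or starts a new one.

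**Sampling by a program.** Here $\mathbf P$ lives on $\{0,1\}^{\mathbb N}$ and may depend on an input string $a$, which holds its parameters. The record $D_n$ consists of the partition and the first $n$ bits of $X_1,\dots,X_n$. A *sampler* is a probabilistic Turing machine that prints $D_1,D_2,\dots$ on each admissible input. It may keep any hidden state. Let $T_n$ be the time at which $D_n$ is printed. The sampler is *efficient* if there is an integer $c\ge1$ such that

$$\sup_{a,n}\ \frac{\mathbb E[T_n^p]}{(n+|a|)^{cp}}<\infty\qquad\text{for every }p\ge1. \tag{1}$$

The Chinese restaurant process and franchise, with rational parameters and uniform base measure, are examples.

A *certified sampler* for $\mathbf P$ prints an infinite sequence of *reports* $(D_n,w,\varepsilon)$, with $n\to\infty$ and $\varepsilon\to0$. Here $w$ is a rational vector indexed by the blocks of $D_n$ and extended by zeros. We require that there be a pair $(\mathbf P,\mathbf X)$ with the correct joint law such that, almost surely, every printed $D_n$ is the record of $\mathbf X$ and every report satisfies

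$$\sup_{l\ge1}|w_l-\widetilde P_l|\le\varepsilon. \tag{2}$$

The sampler *reaches precision* $\varepsilon$ when it prints a report with tolerance at most $\varepsilon$ and $n\ge1/\varepsilon$.

A client of such a sampler sees one atom per distinct observation, and can evaluate its weight to any accuracy. This is the lazy size-biased version of [5], with weights represented as exact real numbers. Internally, our samplers also hold simulated future observations.

Running an urn for a long time and reporting frequencies does not give (2). Under the Dirichlet process, $\widetilde P_1$ has full support on $(0,1)$ given any finite partition. A certified sampler must therefore sample information about the infinite future.

### 1.1 When certified samplers exist

**Theorem 1.** *Let $\mathbf P$ be a discrete species sampling model, conditioned on the partition of its first $n_0\ge0$ observations. There is one algorithm, which uses the model only through exact evaluations of its prediction rule, that is a certified sampler for $\mathbf P$. For every $\varepsilon\in(0,1)$, it reaches precision $\varepsilon$ after an expected number of at most*

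$$C(\varepsilon^{-2}+n_0)\log(2/\varepsilon)$$

*evaluations, where $C$ is an absolute constant. Its remaining expected work is polynomial in $1/\varepsilon+n_0$, counting real arithmetic and uniform draws at unit cost.*

No tail condition is imposed on the weights. The cost is within a logarithmic factor of the $\varepsilon^{-2}$ urn steps generally used to estimate a weight with standard error $\varepsilon$. Appendix B also gives a finite-precision version.

Reports also give certified truncations. The finite measure with weights $(w_l-\varepsilon)_+$ lies below $\mathbf P$. Its missing mass is known, and is at most $\sum_l\min(\widetilde P_l,2\varepsilon)$, which tends to 0.

For programs we need two complexity classes. A promise problem is in $\mathsf{prBPP}$ if a polynomial-time randomized algorithm answers each promised input correctly with probability at least $2/3$. It is in $\mathsf{prZPP}$ if such an algorithm never errs on a promised input, but may decline to answer with probability at most $1/2$. A *table* is an infinite read-only string of bits.

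**Theorem 2.** *(i) The following are equivalent.*

- *(a) $\mathsf{prBPP}=\mathsf{prZPP}$.*
- *(b) The RPM of every efficient sampler has a certified sampler that reaches precision $\varepsilon$ in expected time polynomial in $|a|+1/\varepsilon$.*

*(ii) For every $\beta>0$ there is a set of tables, of fair-coin probability at least $1-\beta$, with the following property. For every efficient sampler there is a program which, given any table in the set, is a certified sampler as in (b).*

The implication (b) ⇒ (a) is elementary: certified weights for a coin defined by a circuit give an error-free estimate of its acceptance probability. The content of the theorem is that this is the only obstruction. In (ii), the probability $\beta$ is spent once. With a good table, the output is exact for all inputs and all precisions.

Statement (a) holds if $\mathsf E$ requires circuits of exponential size [16]. It also holds if $\mathsf P=\mathsf{NP}$, by the argument of [18]. In the other direction, it implies $\mathsf{MA}=\mathsf{NP}$, and hence $\mathsf{NEXP}\not\subset\mathsf{P/poly}$ [15]. So refuting (b) would prove $\mathsf P\ne\mathsf{NP}$, and proving (b) would give that circuit lower bound. The coin example also explains the scale $1/\varepsilon$: computing the weights in time polynomial in $|a|+\log(1/\varepsilon)$ would count the satisfying assignments of a circuit.

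Call a sampler for an exchangeable sequence in $[0,1]$ *efficient* if its $n$th output gives the first $n$ terms to within $2^{-n}$, and (1) holds. Let $\mathcal W_1$ be the Wasserstein distance.

**Corollary 1.** *The equality $\mathsf{prBPP}=\mathsf{prZPP}$ is equivalent to the following statement. For every efficient sampler of an exchangeable sequence in $[0,1]$, some program prints finitely supported rational probability measures $\nu_1,\nu_2,\dots$ such that:*

- *almost surely $\mathcal W_1(\nu_d,\nu)\le2^{1-d}$ for all $d$, where $\nu$ has the law of the directing measure;*
- *$\nu_d$ is printed in expected time polynomial in $|a|+2^d$.*

*With a table as in Theorem 2(ii), the statement holds without any complexity assumption.*

The proofs are in Appendices A–C.

### 1.2 Related work

**Size-biased representations.** Perman, Pitman and Yor [22] described the size-biased weights of normalized subordinators. Explicit constructions are known for normalized inverse Gaussian [6] and certain stable Poisson–Kingman priors [7]. Independent stick-breaking fractions in size-biased order essentially force the Pitman–Yor process [23], and so do Markov fractions under mild conditions [10]. Truncations with sure error bounds were given for the Dirichlet and Pitman–Yor processes in [20; 2], using their stick-breaking formulas. Theorem 1 needs no such formula.

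**Exchangeability in PPSs.** The closest earlier result is that of Freer and Roy [9]: a computable exchangeable real sequence has a computable de Finetti measure. They recover that measure from its moments, and their theorem carries no time bound. Staton et al. [25] study exchangeable modules with private state from a semantic viewpoint. Theorem 2 and Corollary 1 address the cost of recovering the random measure.

**Predictive resampling.** Fong, Holmes and Walker [8] draw from a posterior by running a prediction rule forward to a finite horizon. For discrete species sampling models, Theorem 1 removes the resulting bias.

## 2 A generic algorithm for certified sampling

Divide the observations after time $n_0$ into consecutive *batches* $I_1,I_2,\dots$ of sizes $N_1,N_2,\dots$, and put $n_m=n_0+N_1+\dots+N_m$. The *state at level $m$*, written $Z_m$, consists of $D_{n_m}$ and possibly some finite random strings $\sigma_1,\dots,\sigma_m$. These *seeds* are independent of each other and of $\mathbf X$. A *stream* is a lazily generated sequence $(Z_1,Z_2,\dots)$. Its true law is denoted by $\mathbb P$.

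Let $A_m$ be the vector of relative frequencies of the blocks within batch $m$. A *violation at level $m$* is the event

$$B_m=\{\|A_m-A_{m+1}\|_\infty>\varepsilon_m\}.$$

The parameters $N_m,\varepsilon_m,\delta_m$, integers $k_m\ge1$, and a set of states called *checkpoints* are chosen to satisfy two conditions.

**(H1)** The sequences $N_m$ and $k_m$ are nondecreasing, $N_m\ge m$, $\varepsilon_{m+1}\le\varepsilon_m/2$, and

$$4N_{m+1}e^{-N_m\varepsilon_m^2/2}\le\delta_m,\qquad 8k_m\sum_{j>m}\delta_j\le1.$$

**(H2)** Every checkpoint $z$ of level $m$ satisfies $u(z):=\mathbb P(B_m^c\mid Z_m=z)\ge1/k_m$. Almost surely, $Z_m$ is a checkpoint for infinitely many $m$.

For a checkpoint $z$ of level $m$, put $\mathbb P_z=\mathbb P(\,\cdot\mid Z_m=z,B_m^c)$. Appendix A constructs a subroutine Foresee$(z)$ that decides in finite time whether a violation will ever occur under $\mathbb P_z$. If so, it returns a stream containing one. For every event $E$,

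$$\Pr[\text{Foresee}(z)\text{ returns a stream in }E]=\mathbb P_z\Big(E\cap\bigcup_{j>m}B_j\Big), \tag{3}$$

and otherwise it returns `none`. The main loop maintains an *anchor*, a state beyond which it has committed to having no violations.

**Algorithm 1** Certified sampling with rollback

```
draw a stream ω ~ P;  anchor = none;  m = 1
loop
    extend ω to level m+1
    if B_m occurs on ω then
        if anchor == none then m = m+1 else Restart
    else if Z_m is not a checkpoint then
        m = m+1
    else
        ω' = Foresee(Z_m)
        if ω' == none then                  ▷ Commit to no further violation.
            anchor = Z_m;  report (D_{n_m}, A_m, 2ε_m);  m = m+1
        else if anchor == none then         ▷ Adopt the violating stream.
            ω = ω';  m = 1 + (first j > m such that B_j occurs on ω')
        else Restart

Restart:  draw ω ~ P_anchor;  m = 1 + level of the anchor
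```

**Proposition 1.** *Under (H1) and (H2), Algorithm 1 is a certified sampler. It remains one if only some infinite subsequence of its reports is printed.*

With a prediction rule, checkpoints are recognized by computing a posterior second moment. A program poses two further difficulties. It cannot be resumed from a given record, except by rerunning it until that record reappears. Also, given its hidden state, its future output need not be exchangeable.

We therefore define checkpoints through the visible state alone: a state is a checkpoint if *some* short random tape produces it and passes an error-free test. Deciding this takes exponential time, but is necessary only after exponentially rare events. At all other times, the current tape serves as a witness.

**Related work.** Simulation with almost sure error bounds is known as $\varepsilon$-strong simulation [3]. The strategy of locating the last violation and then conditioning on no more is the record-breaker method, as used by Blanchet, Chen and Dong [4]. They propose violations by exponential tilting of a known law, whereas we obtain them by permuting the sample. We also use the union-sampling device of Karp, Luby and Madras [17], a Bernoulli factory [21] adapted from Huber [13; 14], and Adleman's argument [1] for the table. Paying for an exponential-time correction with an exponentially small probability is a known idea; see, for example, [11].

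**Future directions.** We have not optimized constants, and the construction for Theorem 2 is not practical. We do not know whether (1) can be weakened to a bound on the first moment, or whether the rate in Theorem 1 is optimal.

## A Proofs of correctness

Assume (H1) and (H2) throughout. The first lemma produces a rare violation without waiting for one.

**Lemma 1.** *Let $z$ be a state of level $m<j$. Then $\mathbb P(B_j\mid Z_m=z)\le\delta_j$. There is a procedure Plant$(\omega,j)$ that either fails or permutes the observations of $\omega$ in $I_j\cup I_{j+1}$. If $\omega\sim\mathbb P(\,\cdot\mid Z_m=z)$, its output lies in $E$ with probability*

$$\delta_j^{-1}\,\mathbb P(E\cap B_j\mid Z_m=z).$$

*It reads $\omega$ only to level $j+1$. For $\delta_j$ a power of two, its expected time is polynomial in $n_{j+1}$ and $\log(1/\delta_j)$.*

*Proof.* Put $N=N_j$ and $N'=N_{j+1}$. Let $S$ be the group of permutations of $I_j\cup I_{j+1}$. For each value $x$ present in these batches, let $S_x\subset S$ be the permutations after which the frequencies of $x$ in the two batches differ by more than $\varepsilon_j$. Put $q_x=|S_x|/|S|$. Then $\pi\omega\in B_j$ if and only if $\pi\in\bigcup_xS_x$.

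Suppose $x$ occurs $t$ times in all, and $Y$ times in $I_j$ after a uniform permutation. The difference of frequencies is

$$\frac YN-\frac{t-Y}{N'}=\frac{N+N'}{N'}\Big(\frac YN-\frac t{N+N'}\Big).$$

The prefactor is at most 2. By Hoeffding's inequality for sampling without replacement [12], the bracket exceeds $y$ in absolute value with probability at most $2e^{-2Ny^2}$. Hence $q_x\le2e^{-N\varepsilon_j^2/2}$. There are at most $2N'$ values, so $\sum_xq_x\le\delta_j$ for every $\omega$. The law $\mathbb P(\,\cdot\mid Z_m=z)$ is $S$-invariant, which gives the first claim.

Plant chooses $x$ with probability $q_x/\delta_j$, and fails with the remaining probability. It draws $\pi$ uniformly from $S_x$. It returns $\pi\omega$ with probability $1/\#\{x':\pi\in S_{x'}\}$, and fails otherwise. Each $\pi\in\bigcup_xS_x$ is thus accepted with probability $1/(\delta_j|S|)$, and invariance gives the stated law.

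Each $q_x$ is a sum of hypergeometric probabilities. To draw from $S_x$, draw the conditioned count $Y$ and then a uniform arrangement with that count. This gives the time bound. □

**Lemma 2.** *Suppose we are given an integer $k$ and a coin with unknown probability $u\ge1/k$ of heads. Then a coin with probability $1/(8ku)$ can be simulated with $O(k)$ expected flips and expected auxiliary time polynomial in $k$.*

*Proof.* Put $K=4k$ and $p=(1-u)^K<1/8$. A $p$-coin costs $K$ flips. Choose $i$ uniformly from $\{0,\dots,K-1\}$ and ask whether $i$ flips are all tails. This succeeds with probability $(1-p)/(Ku)$. It remains to simulate an independent coin with probability

$$\frac1{2(1-p)}=\sum_{g\ge0}2^{-g-1}(2p)^g.$$

Draw $g$ with probability $2^{-g-1}$. Starting from $\ell=1$, repeat the following, where $C_\ell=4-2/\ell$, $L_\ell=2\ell(\ell+1)$ and $x=C_\ell p\le1/2$.

- If $g=0$, return heads.
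- If $0<g<L_\ell$, decrease $g$ by 1 with probability $x/(1+x)$, and otherwise increase it by 1.
- If $g\ge L_\ell$, increase $\ell$ by 1 with probability $(C_\ell/C_{\ell+1})^g$, and otherwise return tails.

The second step is carried out in rounds. In each round, answer "increase" with probability $1/(1+C_\ell)$; otherwise flip a $p$-coin, and answer "decrease" on heads. At most 5 rounds are needed on average.

The quantity $(C_\ell p)^g$, set to 0 upon tails, is a bounded martingale. For fixed $\ell$, the walk has drift at least $1/3$, so it takes $O(\ell^2)$ expected steps. Since $C_{\ell+1}/C_\ell\ge1+1/L_\ell$, the third step continues with probability at most $1/2$. The procedure therefore halts after $O(1)$ expected time and $p$-coins. By optional stopping, it returns heads with probability $(2p)^g$ for the initial $g$. □

**Algorithm 2** Foresee$(z)$, for a checkpoint $z$ of level $m$

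```
draw an alarm J:  Pr[J = j] = 8 k_m δ_j for j > m,  and J = ∞ otherwise
if J == ∞ then return none
flip a coin with probability 1/(8 k_m u(z));  if tails then return none
draw ω ~ P( · | Z_m = z);  ω' = Plant(ω, J)
if Plant succeeded and none of B_m, ..., B_{J-1} occurs on ω' then return ω'
else return none
```

The coin comes from Lemma 2. Each $u(z)$-coin is obtained by drawing a fresh stream from $\mathbb P(\,\cdot\mid Z_m=z)$ and inspecting $B_m$. By Lemma 1, Foresee returns a stream in $E$ with probability

$$\sum_{j>m}\frac{8k_m\delta_j}{8k_mu(z)\,\delta_j}\,\mathbb P(E\cap B_m^c\cap\dots\cap B_{j-1}^c\cap B_j\mid Z_m=z),$$

which is (3).

*Proof of Proposition 1.* Put $G_m=\bigcap_{j\ge m}B_j^c$. Call level $m$ a *gate* of a stream if $Z_m$ is a checkpoint and $B_m$ does not occur. Call the gate *final* if $G_m$ occurs. By Lemma 1, the Borel–Cantelli lemma and (H2), a $\mathbb P$-stream has infinitely many final gates. We show that the anchors have the same joint law as the states at these gates.

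*The first anchor.* On a stream, set $h_0=0$. Let $g_r$ be the first gate after $h_{r-1}$, and let $h_r$ be the first violation after $g_r$, or $\infty$ if there is none. The first final gate is $g_r$ for the first $r$ with $h_r=\infty$.

For a state $z$ of level $m$, the event $\{h_{r-1}<\infty,\ g_r=m,\ Z_m=z\}$ is either empty or equal to $\{Z_m=z\}\cap B_m^c$. Indeed, $z$ determines all violations and gates below level $m$. Let $\mathcal Z_r$ be the set of $z$ for which this event is nonempty.

We claim that the algorithm uses an $r$th stream before its first anchor, and that stream lies in $E$, with probability $\mathbb P(E\cap\{h_{r-1}<\infty\})$. This is true for $r=1$. The $r$th stream is scanned from $h_{r-1}+1$ to $g_r$, where Foresee is called. By (3), the probability for the next stream is

$$\sum_{z\in\mathcal Z_r}\mathbb P(Z_m=z,B_m^c)\,\mathbb P_z(E\cap G_m^c)=\mathbb P(E\cap\{h_r<\infty\}),$$

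where $m$ is the level of $z$. This proves the claim.

It follows that $z\in\mathcal Z_r$ is the first anchor with probability

$$\mathbb P(Z_m=z,B_m^c)\,\mathbb P_z(G_m)=\mathbb P(Z_m=z,G_m).$$

This is the law of the state at the first final gate. Foresee depends on the current stream only through $z$, so given the anchor, the current stream has law $\mathbb P_z$.

*Later anchors.* Suppose that, given the anchors so far, the latest being $z$ at level $m$, the stream has law $\mathbb P_z$. An attempt scans to the next violation or gate. It produces the anchor $z'$, of level $m'$, with probability

$$\mathbb P_z(\text{no violation in }(m,m'),\text{ next gate has state }z')\;\mathbb P_{z'}(G_{m'})=\mathbb P_z(\text{next gate has state }z',\ G_m).$$

Otherwise it restarts with a fresh $\mathbb P_z$-stream. The total success probability is $\mathbb P_z(G_m)\ge1-k_m\sum_{j>m}\delta_j>0$. Hence the next anchor is distributed as the state at the next gate under $\mathbb P_z(\,\cdot\mid G_m)$. Given that it equals $z'$, the current stream has law $\mathbb P_{z'}$.

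Under $\mathbb P$, conditioning on the states at the final gates up to $z$ amounts to conditioning on $\{Z_m=z\}\cap G_m$. The two sequences therefore have the same transition laws.

*The error bound.* The anchors thus determine a stream with law $\mathbb P$, on which $G_m$ holds at every anchor level $m$. Since $N_j\ge j$, Hoeffding's inequality and the Borel–Cantelli lemma give $A_j\to\widetilde P$ coordinatewise, almost surely. On $G_m$,

$$\|A_m-\widetilde P\|_\infty\le\sum_{j\ge m}\varepsilon_j\le2\varepsilon_m.\qquad\square$$

## B Analysis of the running time

Streams are obtained from *runs* of the underlying sampler. A run starts from a state $z$ of some level $\ell\ge0$, has law $\mathbb P(\,\cdot\mid Z_\ell=z)$, and uses fresh randomness. Every stream is a run, or a run permuted once by Plant.

Each implementation specifies when a level $m$ of a run is *witnessed*. This must imply that its state $Z_m$ is a checkpoint, and remains one after any permutation of $I_1\cup\dots\cup I_{m-1}$. On a stream planted at $j$, we use the witnesses of the underlying run only at levels $j+2$ and above.

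We execute Algorithm 1 with the checkpoint tests deferred. At a level $m$ without violation, draw the alarm $J$ first. If $J=\infty$, the algorithm moves to level $m+1$ on the same stream, whether or not $Z_m$ is a checkpoint. We simply mark the level as *passed*. A checkpoint at which $J<\infty$ but Foresee returns `none` is also marked as passed.

The anchor is then the highest passed checkpoint of the current stream. If there is none, it is the anchor in force when that stream became current. We compute it only at an *incident of order $j$*, which is one of the following:

- an alarm with value $j<\infty$;
- a violation $B_j$ on the current stream, when there is a passed level or an earlier anchor.

In both cases $j\ge2$, and only levels below $j$ need to be tested. A report is printed whenever a passed level is witnessed, since that level is certainly an anchor. These changes do not affect the sequence of anchors.

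In both implementations, the numbers $8k_m\delta_j$, $j>m$, are distinct negative powers of two. The alarm can therefore be read from the position of the first 1 in a sequence of fair bits.

Say that a level $m$ of a run *stalls* if it is not witnessed or $B_m$ occurs. Let $\tau_k$ be the first level at least $k$ that does not stall. Let $W_k$ bound the expected cost of carrying a run, started below level $k$, to level $\tau_k+1$. This cost includes witness tests, alarms, reports and bookkeeping.

**Proposition 2.** *Put $\alpha_j=\delta_j(1+8\sum_{m<j}k_m)$. Suppose that, whatever the history, an incident of order $j$ starts at most $\rho_j$ runs in expectation, and has expected cost at most $c_j$ apart from those runs. If $\sum_{j\ge2}\alpha_j\rho_j\le1/2$, then the expected cost until a report of level at least $i$ is at most*

$$W_i+2\sum_{j\ge2}\alpha_j\big(c_j+\rho_jW_{\max(i,j+2)}\big). \tag{4}$$

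*Proof.* Condition on the history when a run is started. We claim that the run raises at most $\alpha_j$ incidents of order $j$ in expectation. It is scanned at most once, and only above its starting level. Its alarms contribute at most $\sum_{m<j}8k_m\delta_j$. By Lemma 1, its violations contribute at most $\delta_j$.

Planting does not affect this bound. A stream planted at $j_0$ is adopted only when there is no anchor, and is scanned from $j_0+1$. A violation at $j_0+1$ is then not an incident. Violations at higher levels are those of the underlying run.

Number the runs in order of creation, and let $R\le\infty$ be their total number. Every run but the first is started by an incident of an earlier run. Hence

$$\mathbb E\min(R,n)\le1+\sum_{r\le n}\Pr[R\ge r]\sum_j\alpha_j\rho_j\le1+\tfrac12\,\mathbb E\min(R,n).$$

So $\mathbb ER\le2$, and the entire infinite execution has at most $2\alpha_j$ incidents of order $j$ in expectation.

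Consider a run started by an incident of order $j$, and put $k=\max(i,j+2)$. If it never becomes current, it is carried at most to level $j+1$. Otherwise its scan begins below level $k$. If the scan reaches $\tau_k$, either a report is printed or the stream is abandoned. So, before the required report, the run is carried at most to level $\tau_k+1$. The same holds for the first run with $k=i$. Each run uses fresh randomness, so summing expected costs gives (4). □

*Proof of Theorem 1.* Let $\kappa$ be a large power of two, and set

$$\varepsilon_m=2^{-m},\qquad N_m=\kappa m4^m,\qquad\delta_m=\kappa^{-m},\qquad k_m=2.$$

Then (H1) holds once $\kappa$ exceeds an absolute constant. There are no seeds, and the prediction rule lets a run start from any state.

*Checkpoints.* For a state $z$ of level $m$ with $K$ blocks, let $z+l$ be the partition obtained by adding one observation to block $l$. Define

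$$v(z)=\mathbb E\big[\|A_m-\widetilde P\|_2^2\mid Z_m=z\big]=\|A_m\|_2^2-2\sum_{l\le K}A_m(l)\,p_l(z)+\sum_{l\le K+1}p_l(z)\,p_l(z+l).$$

Terms with $p_l(z)=0$ are omitted. The last sum is the probability that the next two observations coincide, which equals $\mathbb E[\|\widetilde P\|_2^2\mid Z_m=z]$. Thus $v(z)$ costs at most $K+2$ evaluations.

Declare $z$ a checkpoint, and its level witnessed, if $v(z)\le\varepsilon_m^2/4$. By exchangeability, this condition is invariant under permutations of the earlier batches.

Given $\mathbf P$ and $Z_m$, batch $m+1$ is i.i.d. from $\mathbf P$. Its empirical measure is unbiased, with mean squared $\ell_2$ error at most $1/N_{m+1}$. At a checkpoint, therefore,

$$\mathbb P(B_m\mid Z_m=z)\le\varepsilon_m^{-2}\big(v(z)+1/N_{m+1}\big)\le1/2.$$

*Stalls.* Condition on any state of level below $m$. Put $\Delta=\|A_m-\widetilde P\|_2$ and $t=\varepsilon_m/\sqrt8$. Given $\mathbf P$, the variable $\Delta$ has mean at most $N_m^{-1/2}\le t/2$. Changing one observation of batch $m$ changes it by at most $\sqrt2/N_m$.

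By McDiarmid's inequality [19], a function of $N$ independent variables with differences bounded by $b$ exceeds its mean by $y$ with probability at most $e^{-2y^2/(Nb^2)}$. Hence $\mathbb P(\Delta>t)\le e^{-\kappa m/32}$. Since $\Delta^2\le2$, we have $v(Z_m)\le t^2+2\,\mathbb P(\Delta>t\mid Z_m)$. Markov's inequality gives

$$\mathbb P\big(v(Z_m)>\varepsilon_m^2/4\big)\le16\cdot4^me^{-\kappa m/32}\le\delta_m$$

for large $\kappa$. The Borel–Cantelli lemma completes the proof of (H2). Each level above the start of a run stalls with probability at most $2\delta_m$.

*Cost.* Put $M_m=m(4^m+n_0)$, so that $M_{m+1}\le8M_m$. Carrying a run to level $m+1$, with all its tests, takes $O(\kappa M_m)$ evaluations. Counting evaluations only,

$$W_k=O\Big(\kappa M_k+\kappa\sum_{m\ge k}\delta_mM_{m+1}\Big)=O(\kappa M_k),\qquad c_j=O(\kappa M_j).$$

By Lemma 2 and $u(z)\ge1/2$, each $\rho_j$ is bounded by an absolute constant. Also $\alpha_j\le16j\kappa^{-j}$. For large $\kappa$, Proposition 2 applies, and (4) is $O(\kappa M_i)$. Taking the least $i$ with $2^{1-i}\le\varepsilon$ gives the stated bound.

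All other work at level $m$ is at most a fixed power of $\kappa M_m$ in expectation. The same sums bound it, after enlarging $\kappa$ by an absolute amount. □

**Finite precision.** Suppose instead that the $p_l(D)$ are computable to within $2^{-t}$ in time polynomial in $t$ and the size of $D$. Then the algorithm runs in expected polynomial time on a Turing machine, with $\kappa$ depending on that polynomial.

Observations are drawn by comparing a lazily generated uniform variable with the cumulative probabilities, at increasing precision. This takes a time with polynomially bounded second moment. Checkpoints are defined by $\hat v\le5\varepsilon_m^2/16$, where $\hat v$ approximates $v$ to within $\varepsilon_m^2/16$. We compute $\hat v$ deterministically from a canonical ordering of the blocks, so that it has the same invariance as $v$. Every state with $v\le\varepsilon_m^2/4$ is still a checkpoint. Every checkpoint has $v\le3\varepsilon_m^2/8$, which suffices for (H2). The Cauchy–Schwarz inequality then bounds $W_k$.

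*Proof of Theorem 2.* Write $p(\Gamma)$ for the probability that a Boolean circuit $\Gamma$ accepts a uniform input.

**(b) ⇒ (a).** On input $\Gamma$, let each $X_i$ be the all-ones sequence if $\Gamma$ accepts a fresh uniform input, and the all-zeros sequence otherwise. This sampler is efficient. A report of precision $1/10$ determines $p(\Gamma)$ to within $1/10$. It is never wrong, because every finite execution has positive probability. Stopping at twice the bound on the expected time gives a $\mathsf{prZPP}$ algorithm that separates $p(\Gamma)\le1/3$ from $p(\Gamma)\ge2/3$. Every problem in $\mathsf{prBPP}$ reduces to this one.

**(a) ⇒ (b).** By (a), there is a polynomial-time randomized test $V$ with two properties:

- it never approves a circuit with $p(\Gamma)\ge1/2$;
- it approves a circuit with $p(\Gamma)\le1/4$ with probability at least $1/2$.

This is our only use of (a).

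*Parameters.* Take $n_0=0$ and $c$ from (1). Let $s_1$ be the least power of two that is at least $\max(|a|,s_*)$, where $s_*$ is a large constant. Put

$$s_{m+1}=s_m^{8c+2},\quad b_m=\sqrt{s_{m+1}},\quad\varepsilon_m=1/s_m,\quad N_m=s_m^4,\quad\delta_m=2^{-s_m},\quad k_m=2^{b_m+1}.$$

Then (H1) holds for large $s_*$. Since $n_m+|a|\le3s_m^4$ and $b_m=s_m^{4c+1}$, (1) gives

$$\Pr[T_{n_m}>b_m]=O(s_m^{-p})\qquad\text{for every }p. \tag{5}$$

All implied constants are uniform in $a$ and $m$. The seed $\sigma_m$ supplies the random bits for $s_m$ repetitions of $V$.

*Checkpoints.* Call $r\in\{0,1\}^{b_m}$ *prompt* if the sampler, with random tape beginning with $r$, prints $D_{n_m}$ within $b_m$ steps. Denote that record by $D(r)$.

For prompt $r$, let $\Gamma_r$ be the circuit that takes the next $b_{m+1}-b_m$ bits of the tape and simulates $b_{m+1}$ steps. It rejects exactly when $D_{n_{m+1}}$ is printed and $B_m$ does not occur. Its size is polynomial in $s_m$. Call $r$ a *witness* if it is prompt and some repetition of $V$, using $\sigma_m$, approves $\Gamma_r$.

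A state $(D,\sigma_1,\dots,\sigma_m)$ is a checkpoint if $D$ is obtained from $D(r)$, for some witness $r$, by a permutation of $[n_{m-1}]$. A level $m$ of a run is witnessed if the first $b_m$ bits of its own tape form a witness.

A witness has $p(\Gamma_r)<1/2$. Permuting $[n_{m-1}]$ changes neither $B_m$ nor the law of the observations. So at a checkpoint,

$$\mathbb P(D_{n_m}=D,\ B_m^c)\ge2^{-b_m}\cdot\tfrac12=1/k_m. \tag{6}$$

The seeds are independent of the observations, so (6) gives $u(z)\ge1/k_m$. Checkpoint membership is decided by trying all strings $r$ and all $n_{m-1}!\le2^{b_m}$ permutations. This takes time $2^{O(b_m)}$.

*Stalls.* The mean of $p(\Gamma_r)$, restricted to prompt $r$, is at most $\Pr[T_{n_{m+1}}>b_{m+1}]+\delta_m$. By Markov's inequality and (5), level $m$ of a fresh run stalls with probability at most

$$\Pr[T_{n_m}>b_m]+4\big(\Pr[T_{n_{m+1}}>b_{m+1}]+\delta_m\big)+2^{-s_m}+\delta_m=O(s_m^{-p}) \tag{7}$$

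for every $p$. The Borel–Cantelli lemma completes the proof of (H2).

*Cost.* All runs start from level 0. To draw from $\mathbb P(\,\cdot\mid Z_m=z)$ at a checkpoint, start fresh runs until one reproduces the record in $z$, and then copy the first $m$ seeds from $z$. To draw from $\mathbb P_z$, also require $B_m^c$. By (6), either operation takes at most $k_m$ runs in expectation.

Lemmas 1 and 2 now give

$$\rho_j=O(k_{j-1}^2)=2^{O(\sqrt{s_j})},\qquad c_j=2^{O(\sqrt{s_j})},\qquad\alpha_j\le2^{-s_j+O(\sqrt{s_j})}.$$

So $\sum_j\alpha_j\rho_j\le1/2$ for large $s_*$.

Let $U_m$ be the cost of carrying a fresh run to level $m+1$. By (1), $\|U_m\|_2=O(s_m^C)$ for some constant $C$. By (7) and the Cauchy–Schwarz inequality, with $p$ large enough,

$$W_k\le\mathbb EU_k+\sum_{m\ge k}\|U_{m+1}\|_2\,\Pr[\text{level }m\text{ stalls}]^{1/2}=O(s_k^C).$$

Since $s_{j+2}$ is a fixed power of $s_j$, the bound (4) is $O(s_i^C)$. In particular, infinitely many reports are printed, and Proposition 1 applies. The least $i$ with $s_i\ge2/\varepsilon$ has $s_i\le\max\{s_1,(2/\varepsilon)^{8c+2}\}$. This proves (b).

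**(ii).** It suffices to build $V$ from the table. Pad the description of $\Gamma$ to a length $\ell\ge\ell_0$. Evaluate $\Gamma$ on the first $64\ell$ consecutive $\ell$-bit words of the table, and approve it if at most $3/8$ of them are accepted.

Fix a circuit with $p(\Gamma)\le1/4$ or $p(\Gamma)\ge1/2$. By Hoeffding's inequality, a random table gives the wrong verdict with probability at most $e^{-2\ell}$. Choose $\ell_0$ so that $\sum_{\ell\ge\ell_0}2^\ell e^{-2\ell}\le\beta$. With probability at least $1-\beta$, the table gives the right verdict on all such circuits. For any such table, the proof of (a) ⇒ (b) applies unchanged. □

## C Directing measures on the unit interval

*Proof of Corollary 1.* The statement implies $\mathsf{prBPP}=\mathsf{prZPP}$ by the coin example above, since the mean of $\nu_d$ is within $2^{1-d}$ of $p(\Gamma)$.

For the converse, and for the version with a table, let $(\xi_i)$ be the sequence and $\nu$ its directing measure. Take independent uniform variables $U_i$ on $[0,1]$, and independent $d_i$ with $\Pr[d_i=d]=2^{-d}$ for $d\ge1$. Define

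$$X_i=\big(d_i,\ \lfloor2^{d_i}\xi_i+U_i\rfloor\big).$$

Encode $(d,y)$ by $d$ ones, a zero, the $d+1$ binary digits of $y$, and then zeros.

Given $\nu$, the $X_i$ are i.i.d. from the discrete measure that gives $(d,y)$ the weight $2^{-d}\nu^{(d)}(\{y2^{-d}\})$. Here $\nu^{(d)}$ is the law of $2^{-d}\lfloor2^d\xi+U\rfloor$ for $\xi\sim\nu$. It satisfies $\mathcal W_1(\nu^{(d)},\nu)\le2^{-d}$. In particular, this discrete RPM determines $\nu$.

We check that it has an efficient sampler. For $t\ge n$ and $i\le n$, the $t$th output of the given sampler and $t$ bits of $U_i$ determine $X_i$, unless $2^{d_i}\xi_i+U_i$ lies within $2^{d_i+2-t}$ of an integer. Its fractional part is uniform given $\xi_i$ and $d_i$, so this has probability at most

$$\sum_{d\ge1}2^{-d}\min(1,2^{d+3-t})\le9t\,2^{-t}.$$

Let $M\ge n$ be the number of outputs needed to determine $X_1,\dots,X_n$. Then $\Pr[M>t]\le9t^22^{-t}$ for $t\ge n$, and

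$$\mathbb ET_M^p\le\mathbb ET_n^p+\sum_{t\ge n}\big(\mathbb ET_{t+1}^{2p}\big)^{1/2}\Pr[M>t]^{1/2}=O\big((n+|a|)^{cp}\big).$$

The remaining work is polynomial in $T_M$ and $\max_{i\le n}d_i$, and the latter has exponential tails beyond $\log_2n$. So (1) holds, with a larger $c$.

Apply Theorem 2, and wait for precision $\varepsilon=8^{-d-1}$. The record then shows enough bits to identify every listed atom of the form $(d,y)$. Each unlisted atom has weight at most $\varepsilon$. We thus know the $2^d+1$ masses of $\nu^{(d)}$ to within $2^d\varepsilon$ each, for a total error of at most $2^{-d}/4$.

Normalize these estimates to obtain $\nu_d$. This at most doubles the total error, so $\mathcal W_1(\nu_d,\nu^{(d)})\le2^{-d}$, and hence $\mathcal W_1(\nu_d,\nu)\le2^{1-d}$. The expected time is polynomial in $|a|+2^d$. □
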